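\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\sc An Infinite-Order Transition in\\ Restless Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restless linear bandit on the Euclidean ball is considered, and it is asked how the per-round advantage $g$ of the optimal policy over the best fixed action disappears as the norm $m$ of the mean parameter grows. The parameter has iid noise along its mean and $\varphi$-mixing fluctuations orthogonal to it. Under a logarithmic mixing rate, $g$ is shown to vanish beyond a finite value $m_c$ whenever the noise has finite Fisher information. The main result concerns the approach to $m_c$. For two-state Markov fluctuations and smooth noise of moderate size, $g=\exp(-(C+o(1))/\sqrt{m_c-m})$, a singularity of Kosterlitz--Thouless type. The constant $C$ is determined exactly, as is the asymptotic length of the shortest horizon on which the fixed action can be beaten. For large noise the transition is shown to be of finite order instead.
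\end{abstract}

\section{Introduction}
A decision maker in a changing environment may commit to the action that is best on average, or may try to follow the changes. When pay-offs are the only source of information, following has a price, since informative actions tend to be worse on average. The restless linear bandit of Khaleghi \cite{K24} is a simple model of this choice. At time $t$ a player selects $X_t$ in the unit ball of $\R^d$ and receives $\langle\theta_t,X_t\rangle$, where $(\theta_t)$ is a bounded, stationary, $\varphi$-mixing sequence. Optimal policies for restless bandits are hard to compute \cite{PT99}. For this reason \cite{K24}, following the finite-armed treatment in \cite{GK19}, replaces the optimal value $\nu_n$ by the value $\widetilde\nu_n=n\norm{\E\theta_1}$ of the best fixed action, and proves that $\nu_n-\widetilde\nu_n\le 2n\varphi_1\norm{\theta_1}_{\mathcal L_\infty}$.

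In this paper we ask how the advantage $g=\lim_n(\nu_n-\widetilde\nu_n)/n$ disappears when $m=\norm{\E\theta_1}$ grows and the fluctuations are held fixed. We take $\theta_t=(m+W_t,Z_t)$, with $W_t$ iid noise and $Z_t$ dependent. The basic example is a symmetric Markov chain $Z_t\in\{-1,1\}$ with one-step correlation $\rho$. If past parameters were visible, the advantage in this example would be $\sqrt{m^2+\rho^2}-m$, which is positive and analytic in $m$.

With bandit feedback the answer is very different. Let $S$ be the score of the noise and $J=\E S^2$ its Fisher information. For smooth noise with $J\ge3$, Theorem~\ref{thm:main} shows that $g$ vanishes exactly when $m\ge m_c=2\rho\sqrt{J/(1-\rho^2)}$, and that for $m=(1-\delta)m_c$ with $\delta\downarrow0$,
\begin{equation}\label{eq:intro}
g=\exp\left(-\frac{\pi\,\E[A^2\log A^2]+o(1)}{(1-\rho^2)\sqrt{2\delta}}\right),
\qquad A=\rho+\sqrt{1-\rho^2}\,\frac{S}{\sqrt J}.
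\end{equation}
Moreover, the shortest horizon on which any policy beats the fixed action is asymptotic to $\pi/((1-\rho^2)\sqrt{2\delta})$. The policy which attains \eqref{eq:intro} starts with an exponentially small tilt away from the fixed action, and then tilts about twice as far as a greedy player would. Its estimate of $Z_t$ is thereby multiplied in each round by approximately a copy of $A$. The profit comes from the rare runs in which the estimate grows.

Two further results place this law in context. Theorem~\ref{thm:general} shows that a finite threshold exists in every dimension, with no Markov assumption, provided that $J<\infty$ and the mixing rate is logarithmic. Theorem~\ref{thm:finite} shows that for small $J$ the advantage is bounded below by a power of $m_c-m$. Thus the size of the noise changes the order of the transition.

The closest work we know of is that of Maynard-Zhang et al.\ \cite{MZ26} on scalar linear-quadratic Gaussian control with bilinear observations. They show that the advantage of optimal over open-loop control is bounded below one value of an information parameter and linear in the horizon above a larger one. Quadratic potentials, probing, and the multiplicative evolution of the estimate all appear there, and we use all three. Their bounds leave a gap around the transition, which is our subject. Jia \cite{J26} finds a threshold below which not learning is minimax in an adaptive control problem, with an improvement beyond it that is polynomial up to a logarithmic factor. Distinct regimes of experimentation in a changing environment go back at least to Keller and Rady \cite{KR99}.

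The form of \eqref{eq:intro} is familiar from the planar XY model \cite{Ko74} and from killed branching random walks \cite{GHS11}. Our upper bound is a rigorous instance of the mechanism described in \cite{KLSS09}, namely the slow passage of a Riccati flow after its two fixed points have merged. We are not aware of an earlier result of this form for the value of a bandit problem.

\section{Preliminaries and Problem Formulation}
Let $d\ge2$ and $m>0$, and write $\norm{\cdot}$ for the Euclidean norm. Suppose that
\[
\theta_t=(m+W_t,\;Z_t)\in\R\times\R^{d-1},\qquad t\in\N .
\]
Here $(Z_t)$ is stationary and centred with $\norm{Z_t}\le b$, and the $W_t$ are iid, bounded, centred and independent of $(Z_t)$. Some independence is needed for a threshold to exist. Indeed, if $\E(Z_t|W_1,\dots,W_{t-1})$ were not almost surely zero, then playing $e_1=(1,0,\dots,0)$ before time $t$ and greedily at time $t$ would beat the fixed action for every $m$.

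Put $\G_j=\sigma(Z_1,\dots,Z_j)$ and
\[
\varphi_k=\sup\{|P(V|U)-P(V)|:\ j\ge1,\ U\in\G_j,\ P(U)>0,\ V\in\sigma(Z_t:t\ge j+k)\}.
\]
These coefficients are at most those of $(\theta_t)$. The Fisher information $J$ of the noise is the supremum of $(\E\chi'(W_1))^2$ over compactly supported $C^1$ functions $\chi$ with $\E\chi(W_1)^2=1$. It is finite if and only if $W_1$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral \cite[Section~4.4]{H81}. In that case $\psi=\sqrt f$ satisfies $\int\psi'^2=J/4$. Hence the translates $\psi(\cdot-y)$ trace a curve of speed $\sqrt J/2$ on the unit sphere of $L^2(\R)$.

A policy chooses $X_t$ in the unit ball as a measurable function of the earlier pay-offs $Y_j=\langle\theta_j,X_j\rangle$. Let $\F_t=\sigma(Y_1,\dots,Y_t)$. As in \cite{K24}, $\nu_n$ is the supremum of $\sum_{t\le n}\E Y_t$ over all policies, which may depend on the law of the process, and $\widetilde\nu_n=nm$. Set $\Delta_n(m)=\nu_n-\widetilde\nu_n\ge0$. By stationarity a policy can be restarted at any fixed time, so $\Delta_n$ is superadditive and
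\begin{equation}\label{eq:g}
g(m):=\lim_n\Delta_n(m)/n=\sup_n\Delta_n(m)/n .
\end{equation}
Observing $Y_t$ is equivalent to observing $Y_t-mX_{t,1}$. With policies written in terms of these observations, the excess pay-off of each is affine and non-increasing in $m$. Hence $g$ is convex, continuous and non-increasing. Define
\[
m_c=\inf\{m>0:g(m)=0\},\qquad n_*(m)=\inf\{n:\Delta_n(m)>0\}.
\]
Then $\nu_n=\widetilde\nu_n$ holds for all $n$ if and only if $m\ge m_c$.

\section{Main Results}
We first show that $m_c$ is finite under weak assumptions. The relevant measure of dependence is
\[
\Gamma^2:=\sup_{j\ge1}\ \operatorname*{ess\,sup}\ \sum_{t>j}\norm{\E(Z_t|\G_j)}^2 .
\]
Bounding each term separately would require $\sum_k\varphi_k^2<\infty$. A conditional version of Ibragimov's doubling argument for variances \cite{I75} shows that a rate $\varphi_k=O((\log k)^{-2-\epsilon})$ is enough.

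\begin{proposition}\label{prop:gamma}
There is an absolute constant $C$ such that
$\Gamma\le Cb\sqrt{\varphi_1}\,\exp\big(5\sum_{i\ge1}\sqrt{\varphi_{2^i}}\big)$.
\end{proposition}
\begin{proof}
Consider sums $L=\sum_{t\in I}\langle c_t,Z_t\rangle$ with deterministic coefficients, where $I$ is an interval of at most $n$ integers, and write $|c|^2=\sum_t\norm{c_t}^2$. Let $B_n\le b\sqrt n$ be the least constant such that $\E(L^2|\G_j)\le B_n^2|c|^2$ almost surely for all such sums and all $j<\min I$.

Suppose that $\min I\ge j+k$, and let $Q=P(\cdot|U)$ with $U\in\G_j$. On $\sigma(Z_t:t\ge j+k)$ the measure $|Q-P|$ has mass at most $2\varphi_k$ and is dominated by $Q+P$. Since $\E L=0$, the Cauchy--Schwarz inequality gives $(\int L\,dQ)^2\le2\varphi_k\cdot2B_n^2|c|^2$. As $U$ is arbitrary,
\begin{equation}\label{eq:cond}
|\E(L|\G_j)|\le2\sqrt{\varphi_k}\,B_n|c|\quad\text{almost surely.}
\end{equation}
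Now let $|I|=n\ge16$ and $k=\lfloor\sqrt n/2\rfloor$. After the first $\lceil n/4\rceil$ points of $I$, mark $k$ consecutive blocks of length $k$. One of them carries at most $|c|^2/k$ of the squared coefficients. Write $L=L_1+L_0+L_2$, where $L_0$ is the sum over that block. All three pieces have length at most $n'=\lfloor3n/4\rfloor$. Conditioning at the end of the first piece and applying \eqref{eq:cond} to $L_2$, we get
\[
\E((L_1+L_2)^2|\G_j)\le(1+2\sqrt{\varphi_k})B_{n'}^2|c|^2 .
\]
By Minkowski's inequality, $B_n\le(1+\sqrt{\varphi_k}+k^{-1/2})B_{n'}$. We iterate until $n<16$. Since $(4/3)^5>4$, at most five iterates lie in each interval $[4^{i+1},4^{i+2})$, and for these $k\ge2^i$. Therefore
\[
\sup_nB_n\le4b\exp\Big(5\sum_{i\ge1}\big(\sqrt{\varphi_{2^i}}+2^{-i/2}\big)\Big).
\]
The result follows from \eqref{eq:cond} with $k=1$, on taking the supremum over a countable dense set of coefficients.
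\end{proof}

\begin{theorem}\label{thm:general}
Suppose that $\Sigma_k:=\E Z_{k+1}Z_1^\top$ is non-zero for some $k\ge1$. Then
\[
\sqrt J\,\sup_{k\ge1}\norm{\Sigma_k}_{\rm op}\ \le\ m_c\ \le\ 2\Gamma\sqrt{1+Jb^2}.
\]
In particular, if $\sum_i\sqrt{\varphi_{2^i}}<\infty$, then $m_c<\infty$ if and only if $J<\infty$.
\end{theorem}
\begin{proof}
For the lower bound, take unit vectors $a,a'$ with $\langle a',\Sigma_ka\rangle=\norm{\Sigma_k}_{\rm op}$, and take $\chi$ as in the definition of $J$. At time $1$ play the unit vector along $(1,\epsilon a)$, which reveals $y=W_1+\epsilon\langle a,Z_1\rangle$. At time $k+1$ play the unit vector along $(1,\epsilon\chi(y)a')$, and otherwise play $e_1$. By Taylor expansion the excess pay-off is
$\epsilon^2(\norm{\Sigma_k}_{\rm op}\E\chi'(W_1)-m)+o(\epsilon^2)$.
This can be made positive if $m<\sqrt J\norm{\Sigma_k}_{\rm op}$.

For the upper bound we may assume that $J$ and $\Gamma$ are finite. Let $U$ be a random vector with $\norm U\le\Gamma$, let $N$ be a bounded random variable, and let $W\sim f$ be independent of $(U,N)$. We claim that
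\begin{equation}\label{eq:info}
\E\norm{\E(U|W+N)-\E U}^2\le\Gamma^2\min\{1,J\Var N\}.
\end{equation}
The bound $\Gamma^2$ is clear. For the other, fix $y$ and put $H=\psi(y-N)$ and $\bar H=(\E H^2)^{1/2}$, so that $\bar H^2$ is the density of $W+N$ at $y$. Bayes' formula and the Cauchy--Schwarz inequality give
\[
\bar H^2\norm{\E(U|W+N=y)-\E U}\le\Gamma\,\E|(H-\bar H)(H+\bar H)|\le2\Gamma\bar H\sqrt{\Var H}.
\]
With $N'$ an independent copy of $N$, the left side of \eqref{eq:info} is thus at most
\[
4\Gamma^2\int\Var H\,dy=2\Gamma^2\,\E\int(\psi(y-N)-\psi(y-N'))^2dy\le\Gamma^2J\Var N .
\]
Fix a policy and a horizon $n$. Let $\alpha_t\in[0,\pi/2]$ be the angle between the lines spanned by $X_t$ and $e_1$, with $\alpha_t=0$ if $X_t=0$. Put $p_t=\E(Z_t|\F_{t-1})$ and $U_j=(\E(Z_t|\G_j))_{j<t\le n}$. As the noise is independent of $(Z_t)$, we have $\E(Z_t|\F_i)=\E(\E(Z_t|\G_j)|\F_i)$ for $i\le j$. By orthogonality of martingale increments,
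\begin{align*}
\sum_{t\le n}\E\norm{p_t}^2&=\sum_{j<n}\E\norm{\E(U_j|\F_j)-\E(U_j|\F_{j-1})}^2\\
&\le\Gamma^2\sum_{j<n}\E\min\{1,Jb^2\tan^2\alpha_j\}
\le\Gamma^2(1+Jb^2)\sum_{j<n}\E\sin^2\alpha_j .
\end{align*}
The first inequality is \eqref{eq:info} applied given $\F_{j-1}$. The second follows by averaging the two terms of the minimum with weights $\sin^2\alpha_j$ and $\cos^2\alpha_j$. Finally, $\E(Y_t|\F_{t-1})-m\le\norm{p_t}\sin\alpha_t-\frac m2\sin^2\alpha_t$. By Cauchy--Schwarz the total excess pay-off is at most
$(\Gamma\sqrt{1+Jb^2}-m/2)\sum_t\E\sin^2\alpha_t$.
\end{proof}

We now turn to the behaviour near $m_c$. For the rest of this section we assume the following.
\begin{itemize}
\item[(A)] $d=2$, and $(Z_t)$ is the stationary Markov chain on $\{-1,1\}$ with $\E(Z_{t+1}|Z_t)=\rho Z_t$, where $0<\rho<1$. The function $\psi=\sqrt f$ has compact support and a Lipschitz derivative on $\R$.
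\end{itemize}
A non-negative function with Lipschitz derivative satisfies $\psi'^2\le C\psi$. Hence $f^{1/4}$ is Lipschitz, and the score $S=-(f'/f)(W_1)$ has a finite fourth moment. Define
\[
\lambda=1-\rho^2,\quad m_0=2\rho\sqrt{J/\lambda},\quad A=\rho+\sqrt{\lambda/J}\,S,\quad h=\E[A^2\log A^2],\quad K_*=\frac{\pi}{\lambda\sqrt2}.
\]
We have $\E A^2=1$. Also $S$ is unbounded, since otherwise $f$ could not vanish. Thus $0<h<\infty$. Below, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\rho$, $f$ and parameters declared fixed.

The state of the player is the rescaled estimate $z_t=2p_t/m_0$, where $p_t=\E(Z_t|\F_{t-1})\in[-\rho,\rho]$ and $z_1=0$. Write an action as $x=\varrho(\cos\alpha,\sin\alpha)$ with $\varrho\in[-1,1]$ and $\alpha\in(-\pi/2,\pi/2]$, taking $\alpha=0$ if $x=0$. Put $s=\sin\alpha$, and call $v=\tan\alpha$ the \emph{slope}. With $\mu=m/m_0$, the expected excess pay-off of $x$ in state $z$ is $m_0r/4$, where
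\begin{equation}\label{eq:r}
r=\varrho(2zs+4\mu\cos\alpha)-4\mu\ \le\ 2|zs|-2\mu s^2-\mu s^4/2 .
\end{equation}
Let $z'$ denote the next state. Its law given $(z,x)$ does not depend on $m$. Suppose that bounded functions $\Phi_t\ge0$ satisfy $\Phi_1(0)=0$. By telescoping,
\begin{equation}\label{eq:verify}
r+\E\Phi_{t+1}(z')-\Phi_t(z)\le a\ \text{ for all $z$, $x$ and $t\le n$}\quad\Longrightarrow\quad\Delta_n\le m_0na/4 .
\end{equation}
The next result collects what we need about one step of the state.

\begin{proposition}\label{prop:step}
Assume (A). Then $\E z'^2=\rho^2z^2+\lambda u^2$ for some $u=u(z,x)\ge0$, and the following hold.
\begin{itemize}
\item[(i)] $u^2\le s^2+Cs^4$. If $J\ge3$, then $u^2\le s^2$.
\item[(ii)] $\E(z'-\rho z)^4\le Cs^4$. If $|v|\le1$, then $u^2=v^2(1+O(|z|+|v|))$.
\item[(iii)] If $z\to0$ and $v/z\to1$, then $z'/z\to A$ in distribution, and $\E|z'/z|^{2+\beta}\to\E|A|^{2+\beta}$ for $0\le\beta\le1$.
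\end{itemize}
\end{proposition}
\begin{proof}
Let $p$ and $q$ be the conditional means of the current $Z$ before and after the pay-off is seen. Then $z'=\sqrt{\lambda/J}\,q$ and $\rho z=\sqrt{\lambda/J}\,p$, so the identity holds with $u^2=\Var(q)/J$. The claims are immediate if $x=0$ or $\alpha=\pi/2$. Otherwise the player observes $y=W+vZ$. Put
\[
f_\pm=f(\cdot\mp v),\qquad\bar f=\frac{f_++f_-}2,\qquad\tau=\frac{f_+-f_-}{f_++f_-},\qquad B=\int\sqrt{f_+f_-}=\int\bar f\sqrt{1-\tau^2}.
\]
The density of $y$ is $\bar f\,(1+p\tau)$, and Bayes' formula gives
\begin{equation}\label{eq:bayes}
q-p=\frac{(1-p^2)\tau}{1+p\tau},\qquad1-q^2=\frac{(1-p^2)(1-\tau^2)}{(1+p\tau)^2}.
\end{equation}

(i) By \eqref{eq:bayes}, $\E\sqrt{1-q^2}=B\sqrt{1-p^2}$, so Jensen's inequality yields $\Var q\le(1-p^2)(1-B^2)$. The unit vectors $\sqrt{f_\pm}$ are joined by a curve of length $l=\sqrt J|v|$ on the sphere, and hence $\arccos B\le l$. It follows that
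\[
\Var q\le\sin^2\min\{l,\pi/2\}\le\frac{l^2}{1+l^2/3},
\]
where we used $1/\sin^2l\ge1/l^2+1/3$ on $(0,\pi/2]$. Thus $u^2\le v^2/(1+Jv^2/3)$. Both claims follow because $s^2=v^2/(1+v^2)$.

(ii) We may assume $|v|\le1$, as the first claim is otherwise trivial. Since $f^{1/4}$ is Lipschitz, $|f_+-f_-|\le C|v|\bar f^{3/4}$. As the support is bounded, $\int\bar f\tau^4\le Cv^4$. The first claim now follows from \eqref{eq:bayes} and $1+p\tau\ge1-\rho$. Next,
\[
\int\bar f\tau^2=2(1-B)+O(v^4)=\int(\psi(y-v)-\psi(y+v))^2dy+O(v^4)=Jv^2+O(|v|^3).
\]
By \eqref{eq:bayes}, $\Var q=(1+O(|p|))\int\bar f\tau^2$, which gives the second claim.

(iii) On $\{f>0\}$ we have $\tau/v\to-f'/f$ pointwise, and the density of $y$ converges to $f$ in $L^1$. Convergence in distribution follows from \eqref{eq:bayes}. By (ii) the fourth moments of $z'/z$ stay bounded, so the lower moments converge.
\end{proof}

Let $m=(1-\delta)m_0$. Algorithm~\ref{alg} describes a policy for $T$ rounds, which knows the law of the process. It steers $(\E z_t^2)^{1/2}$ along one arch of a sine curve, by means of
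\begin{equation}\label{eq:profile}
a_t=\sin\frac{\pi t}{T+1}+T^{-3/4},\qquad\gamma_t=\sqrt{\frac{(a_{t+1}/a_t)^2-\rho^2}{\lambda}} .
\end{equation}
Since $|a_{t+1}/a_t-1|\le\pi T^{-1/4}$ for $t\le T$, the gains $\gamma_t$ are well defined for large $T$ and tend to $1$ uniformly. For comparison, the greedy slope is $p_t/m\approx z_t/2$.

\begin{algorithm}[ht]
\caption{Seed and amplify}\label{alg}
\begin{algorithmic}
\Require horizon $T$; seed size $\epsilon$; cut-off $\eta$
\State Play the unit vector along $(1,\epsilon a_2/\sqrt\lambda)$
\For{$t=2,\dots,T$}
\State Compute $z_t$ from the last pay-off using \eqref{eq:bayes}
\If{$|z_t|\le\eta$}
\State Play the unit vector along $(1,\gamma_tz_t)$
\Else
\State Play $e_1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:lower}
Assume (A), and let $m=(1-\delta)m_0$. Then
\[
\limsup_{\delta\downarrow0}\sqrt\delta\,n_*(m)\le K_*,\qquad\liminf_{\delta\downarrow0}\sqrt\delta\,\log g(m)\ge-hK_* .
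\]
In particular $m_c\ge m_0$.
\end{proposition}
\begin{proof}
Fix $K>K_*$, $\beta\in(0,1]$ and $\Lambda>\E|A|^{2+\beta}\ge1$. By Proposition~\ref{prop:step}(iii) we can fix $\eta\in(0,1/2)$ such that $\E|z'|^{2+\beta}\le\Lambda|z|^{2+\beta}$ whenever $0<|z|\le\eta$ and $|v/z-1|\le\eta$. The same inequality holds if $v=0$, for then $z'=\rho z$. For small $\delta$, run Algorithm~\ref{alg} with
\[
T=\lceil K/\sqrt\delta\rceil,\qquad\epsilon^\beta=\Lambda^{-T}T^{-6}.
\]
Proposition~\ref{prop:step}(ii) gives $\E|z_2|^{2+\beta}\le C\epsilon^{2+\beta}$. Hence, for $2\le t\le T$,
\begin{equation}\label{eq:moment}
\E|z_t|^3\le C\,\E|z_t|^{2+\beta}\le C\epsilon^{2+\beta}\Lambda^T=C\epsilon^2T^{-6}.
\end{equation}
Let $r_t$ be the value of $r$ in round $t$. For $2\le t\le T$ we have
\begin{align}
\E(z_{t+1}^2|\F_{t-1})&=(a_{t+1}/a_t)^2z_t^2+O(|z_t|^3),\label{eq:rec}\\
r_t&=\big(2\gamma_t-2(1-\delta)\gamma_t^2\big)z_t^2+O(|z_t|^3).\label{eq:rt}
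\end{align}
On $\{|z_t|\le\eta\}$ these follow from Proposition~\ref{prop:step}(ii), \eqref{eq:profile} and a Taylor expansion of $r$. On the complement they hold because every term is bounded and $\eta$ is fixed.

We divide \eqref{eq:rec} by $a_{t+1}^2\ge T^{-3/2}$, take expectations and sum. Using \eqref{eq:moment} and $\E z_2^2=\epsilon^2a_2^2(1+O(\epsilon))$, we find that $\E z_t^2=\epsilon^2a_t^2(1+O(T^{-3}))$. The first round contributes $r_1=O(\epsilon^2T^{-3/2})$. Since $2\gamma-2\gamma^2=-(\gamma-1)^2-(\gamma^2-1)$, it follows from \eqref{eq:rt} that
\[
\epsilon^{-2}\sum_{t=1}^T\E r_t=2\delta\sum_{t=2}^T\gamma_t^2a_t^2-\sum_{t=2}^T(\gamma_t-1)^2a_t^2-\sum_{t=2}^T(\gamma_t^2-1)a_t^2+O(T^{-3/2}).
\]
The first term on the right is $(1+o(1))\delta T$. By \eqref{eq:profile}, $(\gamma_t^2-1)a_t^2=(a_{t+1}^2-a_t^2)/\lambda$, so the third sum telescopes and is $O(T^{-3/2})$. The same identity gives $(\gamma_t-1)a_t=(1+o(1))(a_{t+1}-a_t)/\lambda$ uniformly in $t$. Hence the second sum is $(1+o(1))\pi^2/(2\lambda^2T)$. We obtain
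\[
\sum_{t=1}^T\E r_t=\frac{\epsilon^2}{T}\big(K^2-K_*^2+o(1)\big).
\]
For small $\delta$ this is positive, so $n_*\le T$, and $g\ge c\epsilon^2/T^2$ by \eqref{eq:g}. Thus $\liminf\sqrt\delta\log g\ge-(2K/\beta)\log\Lambda$. Let $K\downarrow K_*$ and $\Lambda\downarrow\E|A|^{2+\beta}$. The result follows because $(2/\beta)\log\E|A|^{2+\beta}\to h$ as $\beta\downarrow0$.
\end{proof}

Our main result is that no policy improves on either constant. Its hypothesis $J\ge3$ holds whenever $\Var W_1\le1/3$, by the Cram\'er--Rao inequality.

\begin{theorem}\label{thm:main}
Assume (A) and $J\ge3$. Then $m_c=m_0$, and for $m=(1-\delta)m_c$,
\[
\lim_{\delta\downarrow0}\sqrt\delta\,n_*(m)=\frac{\pi}{\sqrt2\,(1-\rho^2)},\qquad
\lim_{\delta\downarrow0}\sqrt\delta\,\log g(m)=-\frac{\pi\,\E[A^2\log A^2]}{\sqrt2\,(1-\rho^2)} .
\]
\end{theorem}
\begin{proof}
Let $0\le\delta\le1/2$ and $e=|s|-|z|$. By \eqref{eq:r} and Proposition~\ref{prop:step}(i), for every $w\ge-1$,
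\begin{equation}\label{eq:F}
r+\frac{1+w}\lambda\,(\E z'^2-z^2)\le F_w-\frac{s^4}4,
\end{equation}
where
\begin{align*}
F_w&:=2|zs|-2(1-\delta)s^2+(1+w)(s^2-z^2)\\
&\phantom{:}=-(1-2\delta-w)e^2+2(w+2\delta)e|z|+2\delta z^2 .
\end{align*}
For $\delta=w=0$ we have $F_w\le0$, so \eqref{eq:verify} gives $g(m_0)=0$. Together with Proposition~\ref{prop:lower}, this shows that $m_c=m_0$. If $\delta$ is small and $w=O(\sqrt\delta)$, completing the square in $e$ gives
\begin{equation}\label{eq:Fbounds}
F_w\le(2\delta+w^2+C\delta^{3/2})z^2\qquad\text{and}\qquad F_w\le-e^2/2+C\delta z^2 .
\end{equation}

We shall cancel the term $2\delta+w^2$ by letting $w$ decrease slowly. Fix $0<L<L'<hK_*$, and set $\omega(\xi)=-\sqrt2\tan(\pi(\xi+L/2)/L')$ for $\xi\in[-L,0]$. On this interval,
\begin{equation}\label{eq:riccati}
2+\omega^2+\frac h\lambda\,\omega'=\Big(1-\frac{hK_*}{L'}\Big)(2+\omega^2)\le-c<0 .
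\end{equation}
Fix an extension of $\omega$ to a bounded, non-increasing $C^1$ function on $\R$ with bounded derivative.

To bound $n_*$, we let $w$ vary with time. Let $n\le L/(h\sqrt\delta)$, and for $t\le n+1$ put
\[
w_t=\sqrt\delta\,\omega\big(-L+h\sqrt\delta\,(t-1)\big),\qquad\Phi_t(z)=(1+w_t)z^2/\lambda .
\]
By \eqref{eq:F}, \eqref{eq:Fbounds} and \eqref{eq:riccati}, uniformly in $t\le n$,
\[
r+\E\Phi_{t+1}(z')-\Phi_t(z)\le F_{w_{t+1}}+(w_{t+1}-w_t)z^2/\lambda\le\delta z^2(-c+o(1)).
\]
So $\Delta_n=0$ for small $\delta$ by \eqref{eq:verify}, and $\liminf\sqrt\delta\,n_*\ge L/h$.

To bound $g$, we let $w$ vary with the logarithm of the state. Put
\[
w(z)=\sqrt\delta\,\omega\big(\sqrt\delta\log z^2\big),\qquad\Phi(z)=(1+w(z))z^2/\lambda,
\]
with $w(0)=\sqrt\delta\sup\omega$. By \eqref{eq:F},
\begin{equation}\label{eq:R}
R:=r+\E\Phi(z')-\Phi(z)\le F_{w(z)}-\frac{s^4}4+\frac H\lambda,\qquad H:=\E\big[z'^2(w(z')-w(z))\big].
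\end{equation}
The variable inside the last expectation is non-positive if $|z'|\ge|z|$. Otherwise it is at most $C\delta z'^2\log(z^2/z'^2)$. In both cases,
\begin{equation}\label{eq:dom}
z'^2(w(z')-w(z))\le C\delta z^2 .
\end{equation}
With \eqref{eq:Fbounds}, this shows that for all states and actions,
\begin{equation}\label{eq:crude}
R\le-e^2/2-s^4/4+C\delta z^2 .
\end{equation}

We claim that, for small $\delta$, we have $R\le0$ whenever $z^2\ge\exp(-L/\sqrt\delta)$. Suppose not, and take a sequence $\delta\to0$ with such states and with actions for which $R>0$. By \eqref{eq:crude}, $e^2\le C\delta z^2$ and $s^4\le C\delta z^2$. Hence $|s|/|z|\to1$ and $z\to0$.

Since $2zs+4\mu\cos\alpha$ is then positive, \eqref{eq:r} holds with $2zs$ in place of $2|zs|$. If $zs<0$, this lowers the right side of \eqref{eq:crude} by $4|zs|\sim4z^2$, which contradicts $R>0$. Thus $v/z\to1$, and $M:=z'/z$ converges to $A$ in distribution by Proposition~\ref{prop:step}(iii). Passing to a subsequence, $\xi_\delta:=\sqrt\delta\log z^2$ converges to some $\xi\in[-L,0]$. We can write
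\[
\frac H{\delta z^2}=\E\left[M^2\,\frac{\omega(\xi_\delta+\sqrt\delta\log M^2)-\omega(\xi_\delta)}{\sqrt\delta}\right].
\]
In a Skorokhod representation the integrand converges almost surely to $\omega'(\xi)A^2\log A^2$, with $0\log0=0$. It is bounded above by a constant, by \eqref{eq:dom}. Fatou's lemma therefore gives $\limsup H/(\delta z^2)\le h\,\omega'(\xi)$. By \eqref{eq:R}, \eqref{eq:Fbounds} and \eqref{eq:riccati},
\[
\limsup\frac R{\delta z^2}\le2+\omega(\xi)^2+\frac h\lambda\,\omega'(\xi)<0 .
\]
This contradiction proves the claim.

For the remaining states, \eqref{eq:crude} gives $R\le C\delta\exp(-L/\sqrt\delta)$. By \eqref{eq:verify}, for small $\delta$ and every $n$,
\[
\nu_n-\widetilde\nu_n\le Cn\,\delta\exp(-L/\sqrt\delta).
\]
The theorem follows on letting $L\uparrow hK_*$ and using Proposition~\ref{prop:lower}.
\end{proof}

As an example, take $f(w)\propto(1-w^2)_+^4$ and $\rho=1/2$. Then $J=12$ and $m_c=4$. At $m=4$ the bound of \cite[Proposition~1]{K24} on $\nu_n-\widetilde\nu_n$ exceeds $2.5\,n$, while the true difference is zero. Note also that under (A) we have $\Gamma=\rho/\sqrt\lambda$ and $m_0=2\Gamma\sqrt J$. The upper bound of Theorem~\ref{thm:general} is therefore asymptotically attained as $J\to\infty$.

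Some lower bound on $J$ is needed in Theorem~\ref{thm:main}. The actions $(0,\pm1)$ reveal $Z_t$ whatever the noise, and for large noise they are more useful than small tilts. This changes the order of the transition as well as its location.

\begin{theorem}\label{thm:finite}
Assume (A). If $m_c>m_0$, which is the case whenever $J<(1-\rho^2)/4$, then there are $c,C>0$ such that $g(m)\ge c\,(m_c-m)^{C}$ for all $m\in[(m_0+m_c)/2,\,m_c)$.
\end{theorem}
\begin{proof}
Playing $(0,1)$ first and $(0,Z_{t-1})$ afterwards earns $\rho$ per round from the second round on. So $m_c\ge\rho$, and $\rho>m_0$ if $J<\lambda/4$. Also $m_c<\infty$ by Theorem~\ref{thm:general}. Take $m$ in the stated interval and put $G=4g(m)/m_0>0$. All constants below are uniform in such $m$. We shall show that raising $\mu$ by a power of $G$ removes the advantage entirely.

Let $V_\beta(z)$ be the supremum of $\sum_t\beta^{t-1}\E r_t$ when the initial law of the chain corresponds to $z_1=z$. This function is a supremum of affine functions and is even, so it is non-decreasing in $|z|$. Summation by parts and \eqref{eq:g} give $(1-\beta)V_\beta(0)\le G$. Let $V=\liminf(V_\beta-V_\beta(0))$ along a sequence $\beta\uparrow1$. Then $V(0)=0$ and $V$ is non-decreasing in $|z|$. The dynamic programming inequality $V_\beta(z)\ge r+\beta\,\E V_\beta(z')$ and Fatou's lemma yield
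\begin{equation}\label{eq:V}
r+\E V(z')\le V(z)+G .
\end{equation}
Taking $z=0$ and $x=(0,1)$ shows that $V\le4\mu+G$. Next take $z=0$, $\varrho=1$ and a small slope $v>0$, which gives $\E V(z')\le G+2\mu v^2$. Proposition~\ref{prop:step}(ii) and the Paley--Zygmund inequality give $P(|z'|\ge cv)\ge c$. It follows that $V(y)\le C(y^2+G)$ for all states $y$.

Put $Q(y)=\mu y^2/\lambda$, $\ell=\max\{|z|,|s|\}$ and $c_0=(m_c-m_0)/(2m_0)\le\mu-1$. By \eqref{eq:r} and Proposition~\ref{prop:step}(i),
\begin{equation}\label{eq:Q}
r+\E Q(z')-Q(z)\le-c_0\ell^2+Cs^4 .
\end{equation}
We interpolate between $Q$ and $V$. For $\kappa\in(0,1]$ let
\[
\epsilon^2=2G/c_0,\qquad\chi(y)=\min\{1,(\epsilon/|y|)^\kappa\},\qquad\Phi=(1-\chi)V+\chi Q .
\]
We claim that for $\ell>0$ and all states $y$, with $C$ independent of $\kappa$,
\begin{equation}\label{eq:comm}
|\chi(y)-\chi(\ell)|\,|Q(y)-V(y)|\le C\kappa\,\chi(\ell)\,(\ell^2+y^4/\ell^2).
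\end{equation}
Indeed, with $\xi=\max\{|y|,\epsilon\}/\max\{\ell,\epsilon\}$, the left side is at most $C\chi(\ell)\max\{\ell,\epsilon\}^2\xi^2|\xi^{-\kappa}-1|$. If $\xi<1$, then $\ell>\epsilon$ and $\xi^2|\xi^{-\kappa}-1|\le\kappa$. If $\xi>1$, then $|y|>\epsilon$ and $\xi^2|\xi^{-\kappa}-1|\le\kappa\xi^4$. This proves \eqref{eq:comm}.

We average \eqref{eq:V} and \eqref{eq:Q} with weights $1-\chi(\ell)$ and $\chi(\ell)$, and apply \eqref{eq:comm} at $y=z$ and $y=z'$. Since $\E z'^4\le C\ell^4$, we obtain
\[
r+\E\Phi(z')-\Phi(z)\le(1-\chi(\ell))G+\chi(\ell)\big(-c_0\ell^2+C\kappa\ell^2+Cs^4\big).
\]
Fix $\kappa$ so that $C\kappa\le c_0/2$. The first term vanishes if $\ell\le\epsilon$, and is at most $c_0\epsilon^2/2\le c_0\chi(\ell)\ell^2/2$ otherwise. Therefore
\[
r+\E\Phi(z')-\Phi(z)\le C\chi(\ell)s^4\le C\epsilon^\kappa s^2 .
\]
This also holds for $\ell=0$, where $z'=0$ and $r\le0$. Raising $\mu$ by $C\epsilon^\kappa/2$ lowers $r$ by at least $2C\epsilon^\kappa(1-\cos\alpha)\ge C\epsilon^\kappa s^2$. By \eqref{eq:verify} the advantage then vanishes. Hence $m_c-m\le CG^{\kappa/2}$, as required.
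\end{proof}

\section{Outlook}
We have shown that the relaxation of \cite{K24} becomes exact at a finite value of the mean, and have found the rate at which its error vanishes there for two-state fluctuations. This has a consequence for a learner who does not know the process. For parameters of bounded norm, the algorithm of \cite{BCK12} has regret $O(\sqrt{dn\log n})$ against the best fixed action in the ball. Its regret against $\nu_n$ is larger by at most $ng(m)$. The same rate therefore holds against the optimal policy for all $n$ if $m\ge m_c$, and for all $n\le g(m)^{-2}$ otherwise. In the setting of Theorem~\ref{thm:main}, this range is exponentially long in $(m_c-m)^{-1/2}$.

The sharp law has been proved only for two-state chains, where the state of the player is a single number. For larger chains it would be natural to look for an analogue of $h$ among the growth rates of products of random matrices. We do not know the least value of $J$ for which the transition has infinite order, nor the true exponent in Theorem~\ref{thm:finite}. It is also open whether $m_c$ is finite for every $\varphi$-mixing process when $J<\infty$, with no assumption on the rate.

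\begin{thebibliography}{99}
\bibitem{BCK12} S.~Bubeck, N.~Cesa-Bianchi and S.~M.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{Conference on Learning Theory}, 2012.
\bibitem{GHS11} N.~Gantert, Y.~Hu and Z.~Shi. Asymptotics for the survival probability in a killed branching random walk. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem{GK19} S.~Gr\"unew\"alder and A.~Khaleghi. Approximations of the restless bandit problem. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{H81} P.~J.~Huber. \emph{Robust Statistics}. Wiley, 1981.
\bibitem{I75} I.~A.~Ibragimov. A note on the central limit theorem for dependent random variables. \emph{Theory Probab. Appl.} 20, 1975.
\bibitem{J26} C.~Jia. Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154, 2026.
\bibitem{KLSS09} D.~B.~Kaplan, J.-W.~Lee, D.~T.~Son and M.~A.~Stephanov. Conformality lost. \emph{Phys. Rev. D} 80, 2009.
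\bibitem{KR99} G.~Keller and S.~Rady. Optimal experimentation in a changing environment. \emph{Rev. Econom. Stud.} 66, 1999.
\bibitem{K24} A.~Khaleghi. Restless linear bandits. arXiv:2405.10817, 2024.
\bibitem{Ko74} J.~M.~Kosterlitz. The critical properties of the two-dimensional xy model. \emph{J. Phys. C} 7, 1974.
\bibitem{MZ26} L.~Maynard-Zhang, S.~Choi, Y.~Sattar, Y.~Jedra, S.~Dean and M.~Fazel. Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. arXiv:2610.33412, 2026.
\bibitem{PT99} C.~H.~Papadimitriou and J.~N.~Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.} 24, 1999.
\end{thebibliography}

\end{document}
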